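# A short proof of uniform consistency for prior-free clock auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prior-free clock auction of Loertscher and Marx (2020) estimates inverse hazard rates by averaging $r(n)$ spacings between the types of $n$ bidders. Their main theorem states that these estimates are uniformly consistent over the ranks for which $r(n)$ spacings are available. It assumes independent draws from a continuous, positive density on a compact interval, with $r(n)/n\to0$ and $\ln n/r(n)\to0$. We give a short, self-contained proof, with almost sure convergence, from one inequality and one identity. We then derive the asymptotic optimality of the auction under their assumptions of monotone virtual types and no full trade.

*JEL classification:* C14; D44; D82

*Keywords:* Clock auctions; Spacings; Uniform consistency; Virtual types

## 1. Introduction

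A clock auction reveals the types of the bidders who leave it. A designer who does not know the type distributions can use this information to decide when to stop the clocks, and doing so gives the remaining bidders no reason to misreport. Loertscher and Marx (2020) build an asymptotically optimal auction on this observation. Their construction rests on their Theorem 1, according to which averages of neighboring spacings estimate inverse hazard rates uniformly well.

However, the proof of that theorem has many parts. It represents spacings as ratios of exponential random variables and removes the denominator by the law of large numbers. It then bounds the numerator from above and from below by optimizing a gamma moment generating function. This yields a consistent density estimator, which is inverted and combined with the Glivenko–Cantelli theorem.

In this paper, we replace these steps with two observations. Call a run of consecutive spacings a *window*, and measure its length in quantiles. First, the probability density of this length is a multiple of one term of a binomial expansion. Bounding the term by the whole expansion shows that windows with many spacings are neither too long nor too short. Second, the sampling error of the estimator is, up to a bounded factor, exactly the difference between the normalized lengths of two such windows. Hence neither the density nor the distribution function needs to be estimated separately. We obtain the theorem under its original assumptions, less the differentiability of $r$, and we use none of the lemmas of the original paper.

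This paper belongs to the literature on nearest neighbor estimators that begins with Loftsgaarden and Quesenberry (1965). Its closest precursor is Moore and Henrichon (1969), whose argument Loertscher and Marx adapt. For density estimation, Devroye and Wagner (1977) prove almost sure uniform consistency in any dimension, and Moore and Yackel (1977) transfer consistency results from kernel estimators. Under additional assumptions, Mason (1984) and Viallon (2007) find exact rates for sums of spacings. Given these results, our contribution lies in the argument rather than in the stronger mode of convergence.

We also borrow several ideas. Siddiqui (1960) and Bloch and Gastwirth (1968) use spacings to estimate the reciprocal of a density, and Andreyanov and Franguridi (2022) apply this approach to auctions. The distribution of a window's length is classical (Pyke, 1965), and treating all windows at once is familiar from multiscale testing (Dümbgen and Walther, 2008). Our density bound uses the change of parameter behind Chernoff's inequality, applied to a single term as in the method of types (Cover and Thomas, 2006, Section 11.1). Sharper tail bounds are in Dümbgen (1998, Proposition 2.1) and Henzi and Dümbgen (2023). The interpretation of virtual types as marginal revenue and marginal cost is due to Bulow and Roberts (1989).

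Section 2 describes the model. Section 3 proves the theorem and turns to asymptotic optimality. Section 4 contains extensions, and Section 5 concludes. The proof of asymptotic optimality is in Appendix A.

## 2. Setup

The model is that of Loertscher and Marx (2020). There are $n$ buyers, who each demand one unit, and $m$ sellers, who each supply one unit. Types are independent and private. Values have distribution $F$, whose density $f$ is continuous and positive on its support $[\underline v,\overline v]$. Costs have distribution $G$, whose density $g$ is continuous and positive on its support $[\underline c,\overline c]$. Ties have probability zero, and we write $v_{(1)}>\dots>v_{(n)}$ and $c_{[1]}<\dots<c_{[m]}$ for the ordered types.

Let $r(n)$ be positive integers such that
$$
\frac{r(n)}{n}\to0\qquad\text{and}\qquad\frac{\ln n}{r(n)}\to0. \tag{1}
$$
A real-valued $r$ can be rounded without affecting (1). For $j\le n-r(n)$ and $j\le m-r(m)$, respectively, the spacing estimators are
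$$
\sigma^v_j\equiv\frac{v_{(j)}-v_{(j+r(n))}}{r(n)}\qquad\text{and}\qquad\sigma^c_j\equiv\frac{c_{[j+r(m)]}-c_{[j]}}{r(m)}.
$$
For larger $j$, we allow any nonnegative estimates based on the exits observed so far, which covers the original specification. The main theorem needs only these definitions. The rest of this section concerns its application to the auction.

### 2.1. The Bayesian benchmark

The designer puts weight $\alpha\in[0,1]$ on profit and weight $1-\alpha$ on social surplus. The weighted virtual types are
$$
\Phi_\alpha(v)\equiv v-\alpha\frac{1-F(v)}{f(v)}\qquad\text{and}\qquad\Gamma_\alpha(c)\equiv c+\alpha\frac{G(c)}{g(c)}.
$$
The environment is *regular* if $\Phi_1$ and $\Gamma_1$ are nondecreasing, in which case so are $\Phi_\alpha$ and $\Gamma_\alpha$. The *no-full trade* condition is
$$
\overline c\ge\overline v>\underline c\ge\underline v. \tag{2}
$$

Let $K\equiv\min\{n,m\}$. We use the standard characterization of the optimum (Myerson, 1981; Myerson and Satterthwaite, 1983). In a regular environment, the largest expected objective among incentive compatible, individually rational mechanisms that buy and sell equal quantities is
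$$
\mathrm{OPT}=\mathbb E\sum_{j=1}^K\max\{0,\ \Phi_\alpha(v_{(j)})-\Gamma_\alpha(c_{[j]})\}. \tag{3}
$$

### 2.2. Replicas and asymptotic optimality

Fix positive integers $n_0$ and $m_0$, and let $n=\eta n_0$ and $m=\eta m_0$. A mechanism is *asymptotically optimal* if its expected objective, divided by $\mathrm{OPT}$, tends to one as $\eta\to\infty$.

### 2.3. The clock auction

A rising price $p^B$ for buyers starts below $\underline v$, and a falling price $p^S$ for sellers starts above $\overline c$. Agents follow their dominant strategy of exiting when the price reaches their type. Whenever one side has more active agents, its clock moves until the numbers agree. With $j-1$ active agents on each side, let
$$
\phi\equiv p^B-\alpha j\sigma_j^v\qquad\text{and}\qquad\gamma\equiv p^S+\alpha j\sigma_j^c. \tag{4}
$$

The auction ends if $\phi\ge\gamma$ or if nobody is active. Otherwise, a target function selects some $\tau\in[\phi,\gamma]$. The buyers' clock then rises until a buyer exits or $\phi=\tau$, and the sellers' clock falls until a seller exits or $\gamma=\tau$. If someone has exited, the procedure repeats, and if not, the auction ends. Agents who are active at the end trade at the final prices.

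## 3. Consistency and asymptotic optimality

We first prove uniform consistency and then apply it to the auction.

### 3.1. Consistent estimation from windows

Write $r=r(n)$, which is less than $n$ for large $n$. Let $u_0\equiv0$ and $u_j\equiv1-F(v_{(j)})$, so that $u_1<\dots<u_n$ are the order statistics of $n$ independent uniform draws from $[0,1]$. For $0\le i<j\le n$, define the normalized length $X_{i,j}$ of the window from $i$ to $j$, and the largest deviation $\Delta_n$, by
$$
X_{i,j}\equiv\frac{n(u_j-u_i)}{j-i}\qquad\text{and}\qquad\Delta_n\equiv\max_{j-i\ge r}|X_{i,j}-1|.
$$
Almost sure statements below hold however the samples for different $n$ are coupled.

**Lemma 1.** *For every $\varepsilon>0$ there is a $\rho\in(0,1)$, depending only on $\varepsilon$, such that $\Pr(\Delta_n>\varepsilon)\le e\,n^3\rho^{\,r-1}$. Hence, under (1), $\Delta_n\to0$ almost surely.*

**Proof.** Fix a window with $k=j-i\ge r$ spacings. The vector $(u_1,\dots,u_n)$ has constant density on its range, so $(u_1-u_0,\dots,u_n-u_{n-1})$ is uniform on $\{y\in\mathbb R^n_+:y_1+\dots+y_n\le1\}$. This set is symmetric in the coordinates. Therefore $u_j-u_i$ has the same density as $u_k$, namely $\beta(t)=k\binom nk t^{k-1}(1-t)^{n-k}$ on $[0,1]$.

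Put $p=k/n$ and $x=t/p$, so that $x$ is the value of $X_{i,j}$ when $u_j-u_i=t$. Then
$$
\begin{aligned}
\beta(t)=nx^{k-1}\binom nk p^k(1-t)^{n-k}&\le nx^{k-1}(p+1-t)^n\\
&\le nx^{k-1}e^{k(1-x)}\le e\,n\,(xe^{1-x})^{k-1}.
\end{aligned} \tag{5}
$$
The three inequalities use, in order, the binomial theorem, $1+y\le e^y$, and $x\ge0$.

The function $xe^{1-x}$ rises strictly to $1$ at $x=1$ and then falls strictly, so it is at most some $\rho<1$ when $|x-1|>\varepsilon$. Integrating (5) over the corresponding $t\in[0,1]$ gives $\Pr(|X_{i,j}-1|>\varepsilon)\le e\,n\rho^{\,r-1}$. There are at most $n^2$ windows, which proves the bound. By (1), $\rho^{\,r-1}\le n^{-5}$ for large $n$, so the bounds are summable and the Borel–Cantelli lemma applies. ■

We can now prove Theorem 1 of Loertscher and Marx (2020). The idea is to compare the window used by the estimator, which runs from $\ell$ to $\ell+r$, with the window from $0$ to $\ell+r$. Both contain at least $r$ spacings, so small ranks $\ell$ need no separate treatment.

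**Theorem 1.** *Suppose that $f$ and $g$ are continuous and positive on their compact supports and that $r$ satisfies (1). Then, as $n\to\infty$ and $m\to\infty$, respectively,*
$$
\max_{1\le\ell\le n-r(n)}\left|\ell\sigma_\ell^v-\frac{1-F(v_{(\ell)})}{f(v_{(\ell)})}\right|\to0
\qquad\text{and}\qquad
\max_{1\le\ell\le m-r(m)}\left|\ell\sigma_\ell^c-\frac{G(c_{[\ell]})}{g(c_{[\ell]})}\right|\to0
$$
*almost surely, and hence in probability.*

**Proof.** Let $P(u)\equiv F^{-1}(1-u)$ be inverse demand, and let $h(u)\equiv-P'(u)=1/f(P(u))$. The function $h$ is continuous on $[0,1]$. It therefore has a maximum $H$, and its modulus of continuity $\omega(\delta)\equiv\max_{|a-b|\le\delta}|h(a)-h(b)|$ tends to zero with $\delta$. Since $v_{(\ell)}=P(u_\ell)$, the quantity to be estimated is $u_\ell h(u_\ell)$.

Let $d=u_{\ell+r}-u_\ell$, so that $d\le(1+\Delta_n)r/n$. By the mean value theorem, $\ell\sigma^v_\ell=(\ell d/r)\,h(\xi)$ for some $\xi\in[u_\ell,u_\ell+d]$. Moreover,
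$$
\frac{\ell d}{r}-u_\ell=\frac{(\ell+r)d}{r}-u_{\ell+r}=\frac{\ell+r}{n}\,\bigl(X_{\ell,\ell+r}-X_{0,\ell+r}\bigr), \tag{6}
$$
which is at most $2\Delta_n$ in absolute value. Thus
$$
\begin{aligned}
|\ell\sigma_\ell^v-u_\ell h(u_\ell)|&\le\left|\frac{\ell d}{r}-u_\ell\right|h(\xi)+u_\ell\,|h(\xi)-h(u_\ell)|\\
&\le2H\Delta_n+\omega\bigl((1+\Delta_n)r/n\bigr).
\end{aligned} \tag{7}
$$
This bound does not depend on $\ell$, and it tends to zero almost surely by Lemma 1 and (1). For sellers, apply the result to the negatives of their costs. ■

### 3.2. From estimates to optimality

Theorem 1 leads to the economic result of Loertscher and Marx (2020, Proposition 2).

**Proposition 1.** *In a regular environment satisfying (1) and (2), the clock auction is asymptotically optimal for every $\alpha\in[0,1]$ and every target function.*

**Proof.** See Appendix A.

The intuition is a first-order condition. In a large market, the objective divided by $K$ is close to a concave function of the share of pairs that trade, and the slope of this function is the virtual surplus of the marginal pair. The auction stopped where it did, so the slope there cannot be much below zero. It did not stop one round earlier, so the slope cannot be much above zero. Theorem 1 does not cover the opening rounds, but the auction cannot end in them because the marginal value is then below the marginal cost.

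### 3.3. Discussion

The table compares the two proofs of Theorem 1.

| Task | Loertscher and Marx (2020) | This paper |
|---|---|---|
| Distribution of a window | Exponential representation, then the law of large numbers for its denominator | Symmetry |
| Concentration | Markov's inequality, gamma moment generating function, optimization, one bound per tail | Inequality (5), for both tails |
| The factor $1-F$ | Glivenko–Cantelli theorem | Identity (6) |
| The factor $1/f$ | Consistency of a density estimator, then inversion | Mean value theorem |

Both proofs also use a union bound and uniform continuity. The saving in the first two rows is possible because (1) absorbs any power of $n$. We can therefore bound a probability by the largest value of a density. For the same reason, we can include windows of all sizes from $r$ to $n$, which is what (6) requires.

Lemma 1 could also be deduced from the beta tail inequality of Dümbgen (1998). That would move the work into the cited result, whose usual proof again relies on gamma variables and an optimized exponential moment.

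## 4. Extensions

We record three further consequences of the proofs.

*Finite samples*

For $0<\varepsilon\le1$, both $(1+\varepsilon)e^{-\varepsilon}$ and $(1-\varepsilon)e^{\varepsilon}$ are at most $e^{-\varepsilon^2/4}$, so Lemma 1 holds with $\rho=e^{-\varepsilon^2/4}$. Suppose that $1+16\ln n\le r<n$, and take $\varepsilon=4\sqrt{\ln n/(r-1)}$. By (7), with probability at least $1-e/n$, the buyers' maximal error in Theorem 1 is at most
$$
8H\sqrt{\frac{\ln n}{r-1}}+\omega\!\left(\frac{2r}{n}\right).
$$

*Other coefficients*

To obtain sequential consistency, Loertscher and Marx replace $\alpha j$ in (4) with coefficients $\chi_j\ge0$ such that $\chi_j/j\to\alpha$. Proposition 1 continues to hold. The proof of Theorem 1 gives $\sigma_j^v\le(1+\Delta_n)H/n$ for $j\le n-r(n)$, and $\max_{j\le n}|\chi_j-\alpha j|=o(n)$. Hence $(\chi_j-\alpha j)\sigma^v_j\to0$ almost surely, uniformly over these ranks, and likewise for sellers. At other ranks, Appendix A uses only nonnegativity.

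*Weaker regularity*

Loertscher and Marx (2020, Section 3.5) also allow nonmonotone virtual types when posted prices are optimal in large markets and their first-order condition has a unique solution. In the notation of Appendix A, replace regularity with the assumptions that $s$ has a unique zero $z^*$ and that $\mathrm{OPT}/K\to W(z^*)$. Steps 1 to 3 there do not use regularity, and they show that the auction's expected objective divided by $K$ tends to $W(z^*)$. This limit is positive because $s>0$ on $[0,z^*)$. The auction is therefore again asymptotically optimal.

## 5. Conclusions

For independent draws from a continuous, positive density on a compact interval, and under (1), the consistency of the spacing estimator reduces to one fact: every window with at least $r(n)$ spacings has normalized length close to one. The binomial theorem supplies the bound behind this fact, and a comparison of two windows turns it into a bound on the estimation error. Under regularity and no full trade, the last two rounds of the auction then determine its asymptotic performance.

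## Appendix A. Proof of Proposition 1

For $z\in[0,1]$, define
$$
V(z)\equiv F^{-1}(1-zK/n),\qquad C(z)\equiv G^{-1}(zK/m),\qquad s(z)\equiv\Phi_\alpha(V(z))-\Gamma_\alpha(C(z)),
$$
and
$$
W(z)\equiv\alpha z\bigl(V(z)-C(z)\bigr)+(1-\alpha)\int_0^z\bigl(V(y)-C(y)\bigr)\,dy.
$$
These functions are continuous and do not depend on $\eta$. Differentiation gives $W'=s$. Also, $W(0)=0$ and $s(0)=\overline v-\underline c>0$.

Fix a realization in the probability-one event on which the limits in Lemma 1 and Theorem 1 hold for both sides of the market. For $j\ge r$, we have $|u_j-j/n|\le\Delta_n$. For $j<r$, both $u_j$ and $j/n$ lie in $[0,(1+\Delta_n)r/n]$. The same reasoning applies to sellers, so the uniform continuity of $F^{-1}$ and $G^{-1}$ gives
$$
v_{(j)}=V(j/K)+o(1)\quad\text{and}\quad c_{[j]}=C(j/K)+o(1),\quad\text{uniformly in }1\le j\le K. \tag{8}
$$

Let $q$ be the number of trades, let $z_\eta\equiv q/K$, and let $p^B$ and $p^S$ be the final prices. If $q\ge1$, then either way of ending the auction implies
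$$
p^B-\alpha(q+1)\sigma^v_{q+1}\ge p^S+\alpha(q+1)\sigma^c_{q+1}. \tag{9}
$$
Because the spacing estimates are nonnegative, it follows that $v_{(q)}\ge p^B\ge p^S\ge c_{[q]}$.

**Step 1: The auction ends at ranks covered by Theorem 1.** Condition (2) implies $V(1)<C(1)$. Indeed, if $n\le m$, then $V(1)=\underline v\le\underline c<C(1)$, and if $m\le n$, then $V(1)<\overline v\le\overline c=C(1)$.

Choose $b\in(0,1)$ with $V(b)<C(b)$. By (8) and the monotonicity of $V$ and $C$, for large $\eta$ we have $v_{(j)}<c_{[j]}$ whenever $bK\le j\le K$. Hence $q<bK$. By (1), it follows that $q+2\le\min\{n-r(n),\,m-r(m)\}$ for large $\eta$. Theorem 1 and (8) now give
$$
v_{(j)}-c_{[j]}-\alpha j(\sigma_j^v+\sigma_j^c)=s(z_\eta)+o(1)\qquad\text{for }j\in\{q+1,q+2\}. \tag{10}
$$

**Step 2: The first-order condition holds in the limit.** The first state with equal numbers has $K$ active pairs. Each round that does not end the auction removes exactly one agent from each side and leaves the clocks at their exit prices. The auction therefore reached a state with $q+1$ active pairs and prices $v_{(q+2)}$ and $c_{[q+2]}$. It continued from there, so the left side of (10) is negative for $j=q+2$. Hence $\limsup s(z_\eta)\le0$.

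Since $s(0)>0$, this implies that $q\ge1$ for large $\eta$. Then $v_{(q+1)}\le p^B\le v_{(q)}$ and $c_{[q]}\le p^S\le c_{[q+1]}$, so by (8),
$$
p^B=v_{(q+1)}+o(1)=V(z_\eta)+o(1)\qquad\text{and}\qquad p^S=c_{[q+1]}+o(1)=C(z_\eta)+o(1). \tag{11}
$$
Combining (9), (11), and (10) for $j=q+1$ gives $\liminf s(z_\eta)\ge0$. Thus every limit point of $z_\eta$ is a zero of $s$.

**Step 3: The value of the auction.** By (8), (11), and the uniform continuity of $V-C$, the realized objective divided by $K$ is
$$
\alpha z_\eta(p^B-p^S)+\frac{1-\alpha}{K}\sum_{j=1}^q\bigl(v_{(j)}-c_{[j]}\bigr)=W(z_\eta)+o(1).
$$
The left side always lies in $[0,\overline v-\underline c]$. So if $W$ takes the same value at all zeros of $s$, then Step 2 and bounded convergence show that the expected objective divided by $K$ tends to that value.

**Step 4: Comparison with the benchmark.** Under regularity, $s$ is nonincreasing. At every zero of $s$, the function $W$ therefore equals
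$$
W^*\equiv\int_0^1\max\{0,s(z)\}\,dz>0.
$$
By (8) and the uniform continuity of $\Phi_\alpha$ and $\Gamma_\alpha$, the sum in (3) divided by $K$ differs by $o(1)$ from a Riemann sum for this integral. It is also uniformly bounded, so $\mathrm{OPT}/K\to W^*$. By Step 3, the auction's expected objective divided by $K$ has the same positive limit, and the ratio of the two tends to one. ■

## References

Andreyanov, P., Franguridi, G., 2022. Nonparametric inference on counterfactuals in first-price auctions. arXiv:2106.13856.

Bloch, D.A., Gastwirth, J.L., 1968. On a simple estimate of the reciprocal of the density function. Ann. Math. Stat. 39, 1083–1085.

Bulow, J., Roberts, J., 1989. The simple economics of optimal auctions. J. Polit. Econ. 97, 1060–1090.

Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, second ed. Wiley.

Devroye, L.P., Wagner, T.J., 1977. The strong uniform consistency of nearest neighbor density estimates. Ann. Stat. 5, 536–540.

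Dümbgen, L., 1998. New goodness-of-fit tests and their application to nonparametric confidence sets. Ann. Stat. 26, 288–314.

Dümbgen, L., Walther, G., 2008. Multiscale inference about a density. Ann. Stat. 36, 1758–1785.

Henzi, A., Dümbgen, L., 2023. Various new inequalities for beta distributions. arXiv:2202.06718.

Loertscher, S., Marx, L.M., 2020. Asymptotically optimal prior-free clock auctions. J. Econ. Theory 187, 105030.

Loftsgaarden, D.O., Quesenberry, C.P., 1965. A nonparametric estimate of a multivariate density function. Ann. Math. Stat. 36, 1049–1051.

Mason, D.M., 1984. A strong limit theorem for the oscillation modulus of the uniform empirical quantile process. Stoch. Process. Appl. 17, 127–136.

Moore, D.S., Henrichon, E.G., 1969. Uniform consistency of some estimates of a density function. Ann. Math. Stat. 40, 1499–1502.

Moore, D.S., Yackel, J.W., 1977. Consistency properties of nearest neighbor density function estimators. Ann. Stat. 5, 143–154.

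Myerson, R.B., 1981. Optimal auction design. Math. Oper. Res. 6, 58–73.

Myerson, R.B., Satterthwaite, M.A., 1983. Efficient mechanisms for bilateral trading. J. Econ. Theory 29, 265–281.

Pyke, R., 1965. Spacings. J. R. Stat. Soc. B 27, 395–449.

Siddiqui, M.M., 1960. Distribution of quantiles in samples from a bivariate population. J. Res. Natl. Bur. Stand. 64B, 145–150.

Viallon, V., 2007. Functional limit laws for the increments of the quantile process; with applications. Electron. J. Stat. 1, 496–518.
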